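# Diverse Goal Coverage Within One Episode: The Price of Remembering $k$ States

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Goal RL, a policy mixture is scored by how evenly its marginal state distribution covers the goals. A mixture can score optimally even though each episode visits only one goal. We ask how much memory a policy needs to make its episodes diverse without changing its marginals.

For every finite MDP, horizon $H$ and history-dependent policy, we construct a policy that uses a clock and $k$ stored states and has the same state-action marginals at every step. Its return and Gini objective are therefore unchanged. If $\binom{k+L}{k}>H$, its within-episode Gini collision is at most $4L$ times the original, its partial entropy is lower by at most $1+\ln L$, and each goal keeps at least $1/L$ of its hitting probability. In particular, $O(\log H)$ stored states give $L=O(\log H)$.

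The bounds are tight when $\gamma\ge 1-1/H$ and $(\log H)^{1+\delta}\le k\le H$ for a fixed $\delta>0$. In this range the optimal worst-case factor is $\Theta(\log H/\log k)$, and the optimal worst-case entropy loss is $\ln(\log H/\log k)\pm O(1)$. For a known MDP, a linear program computes such a policy from the marginals alone.

## 1 Introduction

Singh, Saket and Raghuveer [1] study policies that reach goal states often and spread their visits over many of them. Their objective is

$$Z(d)=\sum_{g}\Big(d(g)-\tfrac12 d(g)^2\Big),$$

where $d$ is the discounted marginal distribution on goals. Their algorithm, DDGC, returns a policy mixture, from which one component is drawn for each episode.

The objective does not see where the diversity lies. Take a hub with $H$ goals around it, where each goal leads straight back to the hub. One mixture picks a uniformly random goal and returns to it forever. Another picks a uniformly random first goal and then takes the goals in cyclic order. Both maximize $Z$, and they have identical state-action marginals. An episode of the first visits one goal, while an $H$-step episode of the second never repeats a goal.

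Marginals are easy to reproduce, since a Markov policy can match those of any policy [3]. Diversity within an episode can depend on the whole history. *How much of that history must a policy keep, if its marginals are to stay exactly as they are?*

**Our Contributions.** We determine the answer up to constants, once the memory slightly exceeds $\log H$ states.

1. **Compression.** Any policy can be projected onto $k$ checkpoints so that its marginals are unchanged. If $\binom{k+L}{k}>H$, the $p$-th moment of every nonnegative additive state cost grows by a factor of at most $p^pL^{p-1}$, for every real $p>1$ (Theorem 3.4). The projection does not depend on the goals, the discount or the diversity measure.
2. **Lower bound.** For $\gamma\ge1-1/H$, there is an MDP in which every marginal-preserving mixture of $m$-bit policies loses a factor $\Omega(\log H/\log(m+\log H))$ (Theorem 4.1). This matches the compression bound for $(\log H)^{1+\delta}\le k\le H$ (Corollary 4.2). In particular, a constant factor requires $H^{\Omega(1)}$ stored states.
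3. **Computation.** For a known MDP, a linear program turns the marginals of any mixture into a $k$-checkpoint policy that competes with the best history-dependent policy having those marginals (Theorem 3.5).

### 1.1 Prior Works

**Marginal objectives and mimicking.** The methods of [1, 2] optimize functions of the marginal. The Derman–Strauch theorem [3] preserves the mean of every additive cost using a Markov policy. Conditioning on a recursively updated function of the history is also standard [4]. Our addition is the control of higher moments.

**Single-trial convex RL.** Mutti, De Santi and Restelli [5] show that Markov policies can be strictly suboptimal for the entropy of one trajectory, and that the optimization problem is NP-hard. Santos, Sardinha and Melo [6] treat general discounted utilities and plan in an MDP that records the running occupancy. We quantify the loss when that record is replaced by a small memory.

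**Submodular MDPs.** The closest work is by Rohwedder and Zenklusen [7], in the line of recursive greedy [8]. For submodular trajectory rewards, they obtain a logarithmic approximation in quasi-polynomial time and an $O(H^\varepsilon)$ approximation in polynomial time. They also trade the ratio against the number of earlier states on which the policy conditions.

Conditioning on a few earlier states through a lifted linear program is thus not our idea, and our hitting-probability bound is of the same kind as theirs. However, a multiplicative guarantee on a submodular value does not bound second moments. It also says little about entropy, which is itself at most $\ln H$. We know of no earlier memory lower bound matching such a trade-off.

**Paths with vector costs.** Makarychev, Ovsiankin and Tani [9] give a quasi-polynomial $O(p\log^{1-1/p}n)$ approximation for $\ell_p$-shortest path with integer $p$. Carlson, Makarychev and Mosenzon [10] prove nearly matching hardness by tensoring series-parallel graphs. Our moment bound has the same shape, and our hard instance is similarly recursive. Their problem is deterministic, so a policy with a clock needs no memory there.

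**Tools.** Our schedule is a form of Griewank's binomial checkpointing [11]. The stopping argument is a truncated version of the Garsia–Neveu lemma [12]. The lower bound adapts the classical survival estimate for critical branching processes [13].

## 2 Preliminaries

**MDP.** We use a finite MDP with states $\mathcal S$, actions $\mathcal A$, transitions $P$, discount $\gamma\in(0,1)$ and first state $s_1\sim\rho_0$. The goal states are $\mathcal S^+$. As in [1], a map $h_d$ may merge goal states into cells, which we also call goals. Fix a horizon $H\ge2$ and put $\ell=\lceil\log_2(H+1)\rceil$.

**Policies and replicas.** Policies may be randomized and history-dependent, so they include mixtures. A policy $\sigma$ is a *replica* of $\pi$ if $(s_t,a_t)$ has the same law under both, for every $t$. Replicas have the same discounted marginal, return and objective $Z$.

**Memory.** An *$m$-bit policy* has a register $\omega_t\in\{0,1\}^m$, with $\omega_1$ independent of $s_1$. It draws $(a_t,\omega_{t+1})$ from a law depending only on $(t,s_t,\omega_t)$. A policy *stores $k$ states* if its register holds at most $k$ time-stamped states, selected by any rule. The clock is free. In our lower bound the index of a mixture component is free too.

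**Checkpoint schedules.** A *$(k,L)$-schedule* is a family of integer intervals $B_1,\dots,B_H\subseteq[H]$, called blocks, such that:

- $\min B_t=t$, and $u\in B_t$ implies $B_u\subseteq B_t$;
- each time belongs to at most $k$ blocks;
- each interval $[t,H]$ is a disjoint union of at most $L$ blocks.

State $s_t$ is remembered during $B_t$. The memory at time $t$ is thus $M_t=(s_v: t\in B_v)$, which includes $s_t$. The definition gives two properties:

$$M_{t+1}\text{ is a function of }(M_t,s_{t+1});\qquad M_t\text{ is a sub-tuple of }M_u\text{ for }u\in B_t. \tag{1}$$

For $t>H$ put $M_t=s_t$. A *checkpoint policy* draws $a_t$ from a law depending only on $(t,M_t)$.

**Lemma 2.1** (proved in Supplementary A). *Let $L(k,H)$ be the least $L$ with $\binom{k+L}{k}>H$. A $(k,L(k,H))$-schedule exists. Moreover, $L(k,H)\le\lceil kH^{1/k}\rceil$, and for $k\ge\ell$,*

$$L(k,H)\le\big\lceil \ell/\log_2(1+k/\ell)\big\rceil .$$

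From now on we fix such a schedule and write $L=L(k,H)$.

### 2.1 Optimization Objective

The visitation estimator of DDGC, applied to one episode, is

$$\hat d(g)=\sum_{t=1}^H w_t\,\mathbb I[s_t\in\mathcal S^+,\ h_d(s_t)=g],\qquad w_t=\frac{(1-\gamma)\gamma^{t-1}}{1-\gamma^H}.$$

Put $d_H=\mathbb E\hat d$ and $J_H=\sum_g d_H(g)\le1$. Both are shared by all replicas. We measure an episode by its *collision*, *partial entropy* and *number of distinct goals*:

$$C(\pi)=\mathbb E_\pi\sum_g\hat d(g)^2,\qquad \mathrm{PE}(\pi)=-\mathbb E_\pi\sum_g\hat d(g)\ln\hat d(g),\qquad U(\pi)=\mathbb E_\pi\big|\{g:\hat d(g)>0\}\big|.$$

The quantities $-C$ and $\mathrm{PE}$ are the two diversity metrics of [1], evaluated per episode.

Collision also governs finite batches. If $\bar d$ averages $N_T$ independent episodes, expanding the square gives

$$\mathbb E Z(\bar d)=Z(d_H)-\frac{C(\pi)-\|d_H\|_2^2}{2N_T}.$$

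Among replicas, minimizing $C$ therefore maximizes the expected empirical objective for every batch size.

## 3 Algorithm

**Algorithm 1: Checkpoint Projection**

> **Input:** a policy $\pi$ and a $(k,L)$-schedule.
>
> 1. Set $\pi^B_t(a\mid M)=\Pr_\pi[a_t=a\mid M_t=M]$, arbitrarily if $\Pr_\pi[M_t=M]=0$.
> 2. At time $t$, add $s_t$ to memory, drop the expired states, and draw $a_t\sim\pi^B_t(\cdot\mid M_t)$.

This is behavior cloning with context $M_t$, in the limit of infinite data.

**Lemma 3.1** (proved in Supplementary B). *For each $t$, the pair $(M_t,a_t)$ has the same law under $\pi$ and $\pi^B$. In particular, $\pi^B$ is a replica of $\pi$.*

An *additive cost* is a sum $X=\sum_{t=1}^Hx_t(s_t)$ with $x_t\ge0$. Each $\hat d(g)$ is an example. For a checkpoint policy $\sigma$ and $R\ge0$, call functions $f_1,\dots,f_H$ an *$R$-budget for $X$* if, almost surely and for all $t$,

$$0\le f_t(M_t)\le x_t(s_t),\qquad \mathbb E_\sigma\Big[\sum_{u\in B_t}f_u(M_u)\,\Big|\,M_t\Big]\le R. \tag{2}$$

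**Lemma 3.2** (proved in Supplementary B). *If $f$ is an $R$-budget for $X$, then for every $y\ge0$,*

$$\mathbb E_\sigma(X-y)_+\le LR\,\Pr_\sigma[X>y]+\mathbb E_\sigma\sum_t\big(x_t(s_t)-f_t(M_t)\big).$$

The reason is that at most $L$ blocks remain when the cost first exceeds $y$. Each of them spends at most $R$ of the budget in expectation.

**Lemma 3.3** (proved in Supplementary B). *Let $X\ge0$ be bounded. Let $\nu$ be a finite measure of bounded support in $[0,\infty)$ with $\int z\,d\nu=\mathbb EX$. Suppose that for all $y,R\ge0$,*

$$\mathbb E(X-y)_+\le LR\,\Pr[X>y]+\int(z-R)_+\,d\nu(z). \tag{3}$$

*Then for every real $p>1$,*

$$\mathbb EX^p\le p^pL^{p-1}\int z^p\,d\nu,\qquad \mathbb E[X\ln X]\le\int z\ln z\,d\nu+(1+\ln L)\,\mathbb EX .$$

**Theorem 3.4** (proved in Supplementary B). *For every finite MDP and policy $\pi$, the replica $\pi^B$ stores at most $k$ states. For every additive cost $X$ and all $y,R\ge0$,*

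$$\mathbb E_{\pi^B}(X-y)_+\le LR\,\Pr_{\pi^B}[X>y]+\mathbb E_\pi(X-R)_+ . \tag{4}$$

*Consequently, $\mathbb E_{\pi^B}X^p\le p^pL^{p-1}\mathbb E_\pi X^p$ for all real $p>1$, and $\Pr_{\pi^B}[X>0]\ge\Pr_\pi[X>0]/L$. For every goal set, discretization and discount,*

$$C(\pi^B)\le4L\,C(\pi),\qquad \mathrm{PE}(\pi^B)\ge\mathrm{PE}(\pi)-(1+\ln L)J_H,\qquad U(\pi^B)\ge U(\pi)/L .$$

Algorithm 1 needs a diverse policy as input. Since condition (2) is linear in occupancy measures, we can instead search for a good checkpoint policy directly.

Write $x^g_t$ for the summands of $\hat d(g)$ and $s_M$ for the current state in a memory value $M$. Use the grid $R_0=0$ and $R_j=2^{j-1}w_H$ for $1\le j\le r$, where $r$ is the least index with $R_r\ge1$.

**Algorithm 2: Checkpoint Linear Program**

> **Input:** the MDP, a $(k,L)$-schedule, and the marginals $q_t(s,a)$ of some policy, such as a DDGC mixture. Choose $\psi(z)=z^2$ or $\psi(z)=z\ln z$.
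>
> **Variables:** nonnegative $\mu_t(M,a)$, $\phi^{g,j}_t(M)$ and $\nu^g_i$, for $t\le H$, $0\le j\le r$ and $1\le i\le r$. Write $\mu_t(M)=\sum_a\mu_t(M,a)$.
>
> **Minimize** $\sum_{g,i}\psi(R_i)\nu^g_i$ subject to:
>
> **(P1)** $\mu_1(s)=\rho_0(s)$ and $\mu_{t+1}(M')=\sum\mu_t(M,a)P(s'\mid s_M,a)$, summed over the triples $(M,a,s')$ that produce $M'$. Also $\sum_{M:s_M=s}\mu_t(M,a)=q_t(s,a)$.
>
> **(P2)** $\phi^{g,j}_t(M)\le x^g_t(s_M)\,\mu_t(M)$.
>
> **(P3)** $\sum_{u\in B_t}\sum_{M'\text{ extending }M}\phi^{g,j}_u(M')\le R_j\,\mu_t(M)$.
>
> **(P4)** $\sum_{t,M}\phi^{g,j}_t(M)\ge\sum_i\min(R_i,R_j)\nu^g_i$ and $\sum_iR_i\nu^g_i=d_H(g)$.
>
> **Return** $\sigma_t(a\mid M)=\mu_t(M,a)/\mu_t(M)$. After time $H$, follow $q_t(a\mid s)$.

**Theorem 3.5** (proved in Supplementary C). *The program has size $|\mathcal S|^k\,\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,\log(1/w_H))$, and its output $\sigma$ has marginals $q$. For every policy $\pi$ with these marginals:*

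- *if $\psi(z)=z^2$, then $C(\sigma)\le\frac92L\,C(\pi)$;*
- *if $\psi(z)=z\ln z$, then $\mathrm{PE}(\sigma)\ge\mathrm{PE}(\pi)-(1+\ln(2L))J_H$.*

## 4 Controlled Synthetic MDPs

We now show that no other use of the memory does substantially better.

The hard instance is a tree that is toured recursively. At each node, nature first selects one child from each of many pairs. The agent then selects one child from each pair. An agent that remembers nature's choices can take the complementary children. An agent that forgets them repeats about half, and its visit counts behave like a critical branching process.

**Theorem 4.1** (proved in Supplementary D). *Let $m\ge0$ and $\gamma\ge1-1/H$, and suppose that*

$$D:=\Big\lfloor\frac{\log H}{\log(4(m+1)\ell)}\Big\rfloor\ge1 .$$

*There is an MDP with at most $2H$ states, all of them goals, with $h_d$ the identity, and a policy $\pi^\circ$ that repeats no goal in $H$ steps, such that the following holds. Every replica $\sigma$ of $\pi^\circ$ that is a mixture of $m$-bit policies satisfies*

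$$U(\sigma)\le\frac{32}{D}\,U(\pi^\circ),\qquad C(\sigma)\ge\frac D{87}\,C(\pi^\circ),\qquad \mathrm{PE}(\sigma)\le\mathrm{PE}(\pi^\circ)-\ln\frac D{87}.$$

*If transitions may depend on time, there is a two-action instance in which these bounds hold for all mixtures of $m$-bit policies, whether or not they are replicas.*

**Corollary 4.2** (proved in Supplementary E). *Fix $\delta>0$. Let $\ell^{1+\delta}\le k\le H$ and $\gamma\ge1-1/H$. In the worst case over finite MDPs and policies, the best replica storing $k$ states loses*

- *a factor $\Theta_\delta(\log_kH)$ in $C$;*
- *a factor $\Theta_\delta(\log_kH)$ in $U$;*
- *an additive $\ln\log_kH\pm O_\delta(1)$ in $\mathrm{PE}$.*

The choice of stored states matters. Frame stacking, which keeps the most recent $k$ states, can be polynomially worse.

**Proposition 4.3** (proved in Supplementary E). *Let $1\le k\le H$ and $\gamma\ge1-1/H$. There are an MDP and a policy $\pi$ with the following property. Every replica $\sigma$ that draws $a_t$ from a law depending only on $t$ and the last $k$ states has $C(\sigma)\ge\frac1{25}\sqrt{H/k}\;C(\pi)$.*

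## 5 Conclusion

With marginals held fixed, $O(\log H)$ well-placed states recover within-episode diversity up to a factor $O(\log H)$. A constant factor requires polynomially many states in the worst case.

Our bounds do not match when $k$ is of order $\log H$ or smaller. In particular, we do not know whether $O(\log(H|\mathcal S||\mathcal A|))$ bits always suffice for a polylogarithmic factor. Algorithm 2 also needs a known model, and we give no sample-complexity guarantee.

# Supplementary Materials

## A Proof of Lemma 2.1

Put $F(k,L)=\binom{k+L}{k}-1$. Then $F(0,L)=F(k,0)=0$ and

$$F(k,L)=F(k,L-1)+1+F(k-1,L).$$

We build a $(k,L)$-schedule of length $F(k,L)$ by induction. Place a $(k,L-1)$-schedule on the first $F(k,L-1)$ times. Give the next time $u$ the block $B_u=[u,F(k,L)]$. Place a $(k-1,L)$-schedule on the remaining times.

The blocks are nested, and each time belongs to at most $k$ of them. A suffix starting before $u$ consists of at most $L-1$ blocks followed by $B_u$. The suffix starting at $u$ is one block, and later suffixes need at most $L$. Intersecting the blocks with $[H]$ gives a schedule for any $H\le F(k,L)$.

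The first estimate follows from $\binom{k+L}{k}\ge(1+L/k)^k$. For the second, put $L'=\lceil\ell/\log_2(1+k/\ell)\rceil\le\ell$. Then

$$\binom{k+L'}{k}\ge(1+k/L')^{L'}\ge(1+k/\ell)^{L'}\ge2^\ell>H.\qquad\square$$

## B Proofs for Checkpoint Projection

**Proof of Lemma 3.1.** The law of $M_1=s_1$ is $\rho_0$ under both policies. If the laws of $M_t$ agree, then those of $(M_t,a_t)$ agree by the definition of $\pi^B$. Under either policy, $s_{t+1}$ has law $P(\cdot\mid s_t,a_t)$ given $(M_t,a_t)$. By (1), the laws of $M_{t+1}$ agree. $\square$

**Proof of Lemma 3.2.** Let $\tau$ be the first time at which the partial sum of the costs exceeds $y$, with $\tau=\infty$ if there is none. Then $\{\tau\le H\}=\{X>y\}$. The sum before $\tau$ is at most $y$, so

$$(X-y)_+\le\sum_{t=\tau}^Hx_t\le\sum_{t=\tau}^Hf_t+\sum_{t=1}^H(x_t-f_t). \tag{5}$$

Let $\mathcal F_t$ be the history up to and including $s_t$. Under a checkpoint policy, $(M_t)$ is a Markov chain with respect to $(\mathcal F_t)$, by (1). Hence (2) gives $\mathbb E_\sigma[\sum_{u\in B_t}f_u\mid\mathcal F_t]\le R$ for each $t$.

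The interval $[t,H]$ is a disjoint union of at most $L$ blocks, each starting at or after $t$. The tower property gives $\mathbb E_\sigma[\sum_{u\ge t}f_u\mid\mathcal F_t]\le LR$. Since $\{\tau=t\}\in\mathcal F_t$, the first term on the right of (5) has expectation at most $LR\Pr_\sigma[X>y]$. $\square$

**Proof of Lemma 3.3.** For $p>1$ and $z\ge0$,

$$\int_0^\infty p(p-1)y^{p-2}(z-y)_+\,dy=z^p .$$

Set $R=y/(pL)$ in (3), multiply by $p(p-1)y^{p-2}$, and integrate over $y>0$. This gives

$$\mathbb EX^p\le\frac{p-1}{p}\,\mathbb EX^p+(pL)^{p-1}\int z^p\,d\nu .$$

All terms are finite, so rearranging proves the moment bound.

At $p=1$ the two sides of the moment bound are equal. Their right derivatives at $p=1$ therefore satisfy the same inequality. The derivative of $p^pL^{p-1}$ there is $1+\ln L$, which proves the second claim. $\square$

**Proof of Theorem 3.4.** Fix $R\ge0$ and let $X_t=\sum_{u\le t}x_u(s_u)$. Define

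$$x_t^{(R)}=\min(X_t,R)-\min(X_{t-1},R),\qquad f_t(M_t)=\mathbb E_\pi\big[x_t^{(R)}\mid M_t\big].$$

We have $0\le x^{(R)}_t\le x_t(s_t)$ and $\sum_tx_t^{(R)}=\min(X,R)$. As $M_t$ contains $s_t$, it follows that $0\le f_t\le x_t$.

For $u\in B_t$, the tuple $M_t$ is part of $M_u$. By Lemma 3.1, the pair $(M_t,M_u)$ thus has the same law under $\pi$ and $\pi^B$. Using this and then the tower property,

$$\mathbb E_{\pi^B}\Big[\sum_{u\in B_t}f_u(M_u)\,\Big|\,M_t\Big]=\mathbb E_\pi\Big[\sum_{u\in B_t}f_u(M_u)\,\Big|\,M_t\Big]=\mathbb E_\pi\Big[\sum_{u\in B_t}x_u^{(R)}\,\Big|\,M_t\Big]\le R .$$

So $f$ is an $R$-budget under $\pi^B$. Lemma 3.1 also gives

$$\mathbb E_{\pi^B}\sum_t(x_t-f_t)=\mathbb E_\pi\big[X-\min(X,R)\big]=\mathbb E_\pi(X-R)_+ .$$

Lemma 3.2 now proves (4).

The two policies give $X$ the same mean. Lemma 3.3, with $\nu$ the law of $X$ under $\pi$, therefore gives the moment and entropy bounds.

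Taking $y=0$ in (4) gives $\mathbb E_\pi\min(X,R)\le LR\Pr_{\pi^B}[X>0]$. Divide by $R$ and let $R\downarrow0$ to obtain the hitting-probability bound. Finally, apply these bounds to each $X=\hat d(g)$ and sum over $g$. $\square$

## C Proof of Theorem 3.5

There are at most $|\mathcal S|^k$ memory values at each time, and $r=O(1+\log(1/w_H))$. This gives the size bound.

**Every feasible solution gives a good policy.** By (P1) and induction, $\mu_t$ is the law of $(M_t,a_t)$ under $\sigma$, and $\sigma$ has marginals $q$.

Fix $g$, put $X=\hat d(g)$, and let $\nu^g$ place mass $\nu_i^g$ at $R_i$. By (1), (P2) and (P3), the functions $f_t=\phi^{g,j}_t/\mu_t$ form an $R_j$-budget. By (P4),

$$\mathbb E_\sigma\sum_t(x^g_t-f_t)\le\sum_i(R_i-R_j)_+\,\nu^g_i .$$

Lemma 3.2 therefore gives (3) at each grid point. The right side of (3) is affine in $R$ between adjacent grid points and nondecreasing beyond $R_r$. So (3) holds for all $R\ge0$.

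Let $V$ be the objective value. Lemma 3.3 gives $C(\sigma)\le4LV$ when $\psi(z)=z^2$. It gives $-\mathrm{PE}(\sigma)\le V+(1+\ln L)J_H$ when $\psi(z)=z\ln z$.

**Every policy with marginals $q$ gives a cheap solution.** Given such a policy $\pi$, let $\mu_t$ be the law of $(M_t,a_t)$ under $\pi$. For $X=\hat d(g)$, use the truncated costs from Supplementary B to define

$$\phi^{g,j}_t(M)=\mathbb E_\pi\big[x_t^{(R_j)}\,\mathbb I[M_t=M]\big].$$

Constraints (P1)–(P3) hold as in the proof of Theorem 3.4.

The variable $X$ lies in $\{0\}\cup[w_H,1]$. Round it randomly to an adjacent grid point $\tilde X$, with $\mathbb E[\tilde X\mid X]=X$, and put $\nu_i^g=\Pr[\tilde X=R_i]$. Each function $\min(\cdot,R_j)$ is affine between adjacent grid points, so (P4) holds with equality.

If $X\in[a,2a]$ for adjacent grid points $a$ and $2a$, then

$$\mathbb E[\tilde X^2\mid X]=3aX-2a^2=\tfrac98X^2-\tfrac18(3X-4a)^2\le\tfrac98X^2 .$$

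Also $\tilde X\le2X$, so $\mathbb E[\tilde X\ln\tilde X\mid X]\le X\ln(2X)$. The optimal value is therefore at most $\frac98C(\pi)$ for the first objective, and at most $-\mathrm{PE}(\pi)+J_H\ln2$ for the second. Combining the two parts proves the theorem. $\square$

## D Proof of Theorem 4.1

**The MDP.** Put $n=2(m+1)\ell$, so that $(2n)^D\le H$ and $D\le\ell$. Let

$$n_1=\big\lceil H/(2(2n)^{D-1})\big\rceil\ge n,\qquad n_2=\dots=n_D=n .$$

The states are the tuples $((i_1,b_1),\dots,(i_D,b_D))$ with $i_j\in[n_j]$ and $b_j\in\{\pm1\}$. They are the leaves of a tree whose depth-$j$ nodes are the prefixes of length $j$. Their number $T=\prod_j2n_j$ lies in $[H,2H]$.

Initially all indices equal $1$ and all signs are independent and uniform. An action $(j,i,z)$, with $i\in[n_j]$ and $z\in\{+1,-1,*\}$, has three effects:

- it keeps the first $j-1$ coordinates;
- it sets coordinate $j$ to $(i,z)$, where $*$ means a fresh uniform sign;
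- it resets each later coordinate to index $1$ with a fresh uniform sign.

**Tours.** A tour of a leaf is one time step at that leaf. A tour of a node $v$ of depth $j-1$ has two passes.

1. For $i=1,\dots,n_j$, nature draws a fresh sign $\xi_i$, and the child $(v,i,\xi_i)$ is toured.
2. For $i=1,\dots,n_j$, the agent chooses a sign $\eta_i$, and the child $(v,i,\eta_i)$ is toured.

A tour of the root takes $T$ steps. At each transition, the time alone determines $j$, $i$ and whether $z=*$. Call a policy *touring* if it almost surely plays actions of these prescribed types.

Let $\pi^\circ$ be the touring policy that always chooses $\eta_i=-\xi_i$. It visits every leaf exactly once. Every replica of $\pi^\circ$ is touring, and so is almost every component of a mixture that is such a replica.

For the time-dependent instance, build the prescribed types into the transitions and let the two actions be the signs. Every policy is then touring.

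It suffices to analyze one touring $m$-bit policy. After time $H$, we extend it by a memoryless touring rule until time $T$. We show that it visits at most $16T/D$ distinct leaves in expectation.

**Step 1: nature's signs are mostly forgotten.** Fix a level $j$. The tours of depth-$(j-1)$ nodes occupy deterministic time intervals, indexed by $c$. The number of these intervals equals the number of depth-$(j-1)$ nodes. Let $v_c$ be the node toured in interval $c$, and let $\xi^c,\eta^c$ be its sign vectors. Define

$$\alpha_c=(v_c,\ \text{register at the start of the first pass}),\qquad \beta_c=(\eta^c_1,\ \text{register at the start of the second pass}).$$

The first state of the first pass consists of $v_c$ followed by fresh signs. Hence the law of $(\xi^c,\beta_c)$, given $\alpha_c$ and the earlier history, depends only on $\alpha_c$. Under this law $\xi^c$ is uniform.

The first state of the second pass consists of $v_c$ and $(1,\eta_1^c)$, followed by fresh signs. Hence, given the history up to $\beta_c$, the law of $(\eta^c,\alpha_{c+1})$ depends only on $(\alpha_c,\beta_c)$.

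The joint law thus factors as

$$\Pr[\alpha_1]\prod_c\Pr[\xi^c,\beta_c\mid\alpha_c]\;\Pr[\eta^c,\alpha_{c+1}\mid\alpha_c,\beta_c],$$

with $\alpha_{c+1}$ omitted for the last interval. Given $\mathcal H=(\alpha_c,\beta_c,\eta^c)_c$, the vectors $\xi^c$ are therefore independent, with means $\theta^c=\mathbb E[\xi^c\mid\alpha_c,\beta_c]$.

The variable $\beta_c$ takes at most $2^{m+1}$ values. Pinsker's inequality and subadditivity of entropy give

$$\mathbb E\sum_i(\theta_i^c)^2\le2\,I(\xi^c;\beta_c\mid\alpha_c)\le2(m+1)\ln2\le\frac{n_j}{\ell}. \tag{6}$$

**Step 2: one level of branching.** Let $N_v$ be the number of tours of node $v$. For $v$ of depth $j-1$,

$$N_{(v,i,b)}=N_v+bW,\qquad W=\frac12\sum_{c:\,v_c=v}(\xi^c_i+\eta^c_i).$$

Take $0<\lambda\le1$ and put $\kappa=\ln\cosh(\lambda/2)$. The bounds $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$ give $\lambda^2/9\le\kappa\le\lambda^2/8$.

Conditional independence gives the following, in which the factors involving $\eta$ cancel:

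$$\mathbb E[e^{\lambda W}\mid\mathcal H]\;\mathbb E[e^{-\lambda W}\mid\mathcal H]=\prod_{c:\,v_c=v}\Big(1+\big(1-(\theta_i^c)^2\big)\sinh^2\tfrac\lambda2\Big)\ge\prod_{c:\,v_c=v}e^{2\kappa(1-(\theta_i^c)^2)} .$$

The inequality is $1+as\ge(1+s)^a$ for $a\in[0,1]$ and $s\ge0$.

Write $\Theta=\sum_{c:v_c=v}(\theta^c_i)^2$. Since $N_v$ is determined by $\mathcal H$, the AM–GM inequality gives

$$\frac12\sum_{b=\pm1}\mathbb E\big[e^{-\lambda N_{(v,i,b)}}\mid\mathcal H\big]\ge e^{-(\lambda-\kappa)N_v-\kappa\Theta}\ge e^{-(\lambda-\kappa)N_v}-\kappa\Theta .$$

Let $\Phi_j(\lambda)$ be the average of $\mathbb Ee^{-\lambda N_v}$ over the nodes of depth $j$. Average the last display over $v$ and $i$, take expectations, and apply (6). This yields

$$\Phi_j(\lambda)\ge\Phi_{j-1}(\lambda-\kappa)-\kappa/\ell . \tag{7}$$

**Step 3: iteration.** Set $\lambda_D=1$ and $\lambda_{j-1}=\lambda_j-\ln\cosh(\lambda_j/2)$. These numbers are positive and satisfy $1/\lambda_{j-1}\ge1/\lambda_j+1/9$. Hence $\lambda_0\le9/D$.

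The decrements sum to at most $1$, and $\Phi_0(\lambda)=e^{-\lambda}$. Iterating (7) gives

$$1-\Phi_D(1)\le\lambda_0+1/\ell\le10/D .$$

For integers $N\ge0$ we have $\mathbb I[N>0]\le1.6\,(1-e^{-N})$. The expected number of distinct leaves is thus at most $16T/D\le32H/D$. Averaging over the components of a mixture gives $U(\sigma)\le32H/D$, whereas $U(\pi^\circ)=H$.

**Step 4: the other metrics.** All states are goals, so $\hat d$ is a probability vector. If its support has size $Y$, its collision is at least $1/Y$ and its entropy is at most $\ln Y$. Jensen's inequality gives

$$C(\sigma)\ge\frac{D}{32H},\qquad \mathrm{PE}(\sigma)\le\ln\frac{32H}{D}.$$

Since $\gamma\ge1-1/H$, we have $w_1/w_H\le e$, and so $w_t\le e/H$ for all $t$. Therefore $C(\pi^\circ)\le e/H$ and $\mathrm{PE}(\pi^\circ)\ge\ln(H/e)$. The claims follow from $32e<87$. $\square$

## E Proofs of Corollary 4.2 and Proposition 4.3

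**Proof of Corollary 4.2.** If $k\ge\ell^{1+\delta}$, then $k/\ell\ge k^{\delta/(1+\delta)}$. Lemma 2.1 gives

$$L\le\big\lceil(1+1/\delta)\,\ell/\log_2k\big\rceil=O_\delta(\log_kH).$$

The upper bounds follow from Theorem 3.4.

In the instance of Theorem 4.1, a memory slot is either empty or holds one of at most $2H^2$ time-stamped states. So $k$ slots fit into $m=k(2\ell+1)$ bits. As $k\ge\ell\ge2$, we have $4(m+1)\ell\le16k^3\le k^7$. Hence $D\ge\lfloor\frac17\log_kH\rfloor$.

Theorem 4.1 gives the lower bounds when $\log_kH\ge7$. Otherwise a one-state MDP suffices, since it gives factor $1$ and additive loss $0$. $\square$

**Proof of Proposition 4.3.** Use the cycle $\mathbb Z_{2H+1}$, with every state a goal and a uniform first state. The actions $-1,0,+1$ are added to the state. The policy $\pi$ draws one uniform sign, plays it whenever $k$ divides $t$, and otherwise plays $0$. It spends at most $k$ of the first $H$ steps at any state, so $C(\pi)\le ek/H$.

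A replica must also play $0$ when $k$ does not divide $t$. Thus, whenever it moves, its last $k$ states all equal $s_t$. Under $\pi$, the move is a uniform sign independent of $s_t$. A replica that sees only the last $k$ states must therefore make independent uniform moves.

It makes at most $H/k$ moves. By Chebyshev's inequality, at each time it lies within distance $2\sqrt{H/k}$ of $s_1$ with probability at least $3/4$. That set has at most $5\sqrt{H/k}$ states. Cauchy–Schwarz and Jensen's inequality give

$$C(\sigma)\ge\frac{(3/4)^2}{5\sqrt{H/k}}\ge\frac19\sqrt{k/H}.$$

Since $9e<25$, the claim follows. $\square$
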